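# THE GRADIENT SVD BASIS AT FULL RANK: SHARP BOUNDS ON GAUSS–NEWTON DIAGONAL CONCENTRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Matrix optimizers such as Muon act in the singular vector basis of a gradient or momentum matrix. A recent theorem shows that this basis places more Gauss–Newton (GN) curvature on the diagonal than a random basis does, provided the curvature is a Kronecker product of low rank. We remove both requirements. First, we prove a deterministic bound for arbitrary curvature that contains the earlier theorem. Second, for stochastic gradients with noise covariance comparable to the curvature and a mean that does not dominate the noise, we replace rank by effective rank. For Kronecker curvature with comparable effective ranks on the two sides, the SVD of one sufficiently large minibatch gradient is within a constant factor of the GN eigenbasis. Third, we construct matching examples. For nonsingular square blocks with $d$ parameters, the worst-case diagonal Frobenius ratio has order $d^{-3/8}$ in general, $d^{-1/4}$ without weight sharing, and $d^{-1/12}$ for Kronecker curvature. At full rank the earlier argument gives only $d^{-1/2}$, which every basis achieves.

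## 1 INTRODUCTION

Muon (Jordan et al., 2024) and SOAP (Vyas et al., 2025) can be described as rescaling coordinates in a basis computed from gradients. Coordinatewise rescaling cannot represent off-diagonal curvature, so it is natural to ask how much curvature these bases place on the diagonal.

Anonymous (2026) measures this by the diagonal Frobenius ratio of the GN matrix $H$, and finds that the SVD basis increases it during language model training. Theorem 2 of that paper supports the finding as follows. If $H=A\otimes B$, then some SVD of the gradient $G$ satisfies

$$\frac{\rho_G}{\rho_{\rm rand}}\ \ge\ \sqrt{\frac{d+2}{3\operatorname{rank}H}}. \tag{1}$$

Here $\rho_G$ is the ratio in the SVD basis and $\rho_{\rm rand}$ is its mean in a random basis. The right side is at most one whenever $H$ is nonsingular, however quickly its eigenvalues decay. We show that a polynomial advantage persists at full rank:

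> When gradient noise reflects the curvature, effective rank governs the advantage of the SVD basis. The curvature need not be singular or a Kronecker product.

Our results are as follows.

1. **The Kronecker assumption can be removed.** Theorem 1 strengthens (1) for arbitrary curvature and labels. Theorem 2 turns it into an effective-rank bound for stochastic gradients.
2. **Effective rank replaces rank.** Our main result, Theorem 3, implies a gain of order at least $\sqrt d/\max(r_A,r_B)$, where $r_A,r_B$ are the effective ranks of the factors. It gives more when they are very unequal.
3. **The bounds are sharp.** Theorem 4 matches Theorem 3 for all dimensions and effective ranks, with no logarithmic gap. For square blocks it also matches Theorem 2, both without weight sharing and with unrestricted sharing.

Theorems 2 and 3 make an assumption on the gradient that (1) does not. Proposition 1 shows that some such assumption is necessary.

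## 2 RELATED WORK

**Bases and curvature.** The closest result is (1). We adopt its measure of concentration, its random baseline and its support-counting argument. Liu et al. (2025) compare diagonal preconditioners in prescribed bases. Morwani et al. (2025) connect expected gradient Gram matrices to Kronecker approximation, and Deng et al. (2026) prove diagonal dominance of such Gram matrices at initialization. Wang et al. (2026) analyze Muon through directional sharpness, taking gradient–curvature alignment as a hypothesis. Calvo (2026) measures curvature along gradient singular directions. We derive concentration in the basis of a realized gradient from its moments.

**Sample eigenvectors.** The diagonal of a population covariance in a sample eigenbasis is the oracle of nonlinear shrinkage (Ledoit & Péché, 2011). Burda & Jarosz (2021) treat correlated samples, and Ding & Yang (2019) and Lin & Pan (2024) obtain fine overlap estimates. These works concern large matrices under spectral assumptions, whereas our bounds are uniform over dimensions and spectra. Our Kronecker example uses the familiar idea of a spike too weak to separate from the bulk (Baik et al., 2005).

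**Borrowed tools.** We measure weight sharing by the real version of the Schmidt number of Terhal & Horodecki (2000). Theorem 1 uses a weighted form of the inequality behind their Lemma 1, and one of our examples is an isotropic state of the kind they study. The proofs also use Hoeffding's decomposition, the effective dimension from ridge regression, and the Bakry–Émery criterion.

## 3 A STOCHASTIC VIEW OF THE SVD BASIS

### 3.1 PRELIMINARIES

**Notation.** Consider an $m\times n$ parameter block with $d=mn$ and GN matrix $H\succeq0$, $H\ne0$. Vectorization is by columns. For a nonzero positive semidefinite (PSD) matrix $K$, put

$$\rho(K)=\frac{\|\operatorname{Diag}K\|_F}{\|K\|_F},\qquad r(K)=\frac{(\operatorname{tr}K)^2}{\|K\|_F^2}\in[1,\operatorname{rank}K].$$

We call $r(K)$ the effective rank and write $r=r(H)$. For a full SVD $M=U\Sigma V^\top$, let

$$\rho_M=\rho\big((V\otimes U)^\top H(V\otimes U)\big).$$

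The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

**The random baseline.** Let $\rho_{\rm rand}=\mathbb E\rho(Q^\top HQ)$ for Haar $Q\in O(d)$. A uniform unit vector $q$ has $\mathbb E(q^\top Hq)^2=((\operatorname{tr}H)^2+2\|H\|_F^2)/(d(d+2))$. Hence, as in Anonymous (2026),

$$\sqrt{r/d}\le\rho_{\rm rand}\le\sqrt{\frac{r+2}{d+2}}\le\sqrt{3r/d}. \tag{2}$$

By Cauchy–Schwarz, the lower bound $\sqrt{r/d}$ holds in every basis.

**Weight sharing.** Write $H=\sum_l\operatorname{vec}(X_l)\operatorname{vec}(X_l)^\top$. Let $T$ be the least value of $\max_l\operatorname{rank}X_l$ over such decompositions, and set

$$\tau=\min\{T,\sqrt{\min(m,n)}\}.$$

If the block multiplies $k$ vectors per example, each per-example gradient has rank at most $k$, so $T\le k$. In particular, $T=1$ without weight sharing.

**Adapted SVDs.** The matrices $L=\sum_lX_lX_l^\top$ and $R=\sum_lX_l^\top X_l$ are the partial traces of $H$. Put $a=\operatorname{rank}R$ and $b=\operatorname{rank}L$. An SVD is *adapted* if $b$ columns of $U$ span $\operatorname{Range}L$ and $a$ columns of $V$ span $\operatorname{Range}R$. If $H\succ0$, every SVD is adapted. If $H=A\otimes B$, then $T=1$, $a=\operatorname{rank}A$ and $b=\operatorname{rank}B$.

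### 3.2 ARBITRARY LABELS ALLOW NO GAIN AT FULL RANK

**Proposition 1.** Let $m=n$ and $A,B\succ0$. There is a softmax model with $H=A\otimes B$ for which every SVD of the gradient has $\rho_G=\sqrt{r/d}$, the minimum over all bases.

A full-rank guarantee must therefore use more about the gradient than its membership in $\operatorname{Range}H$.

### 3.3 REGULAR STOCHASTIC GRADIENTS

**Definition 1.** Let $\kappa,\nu\ge1$. A random matrix $G$ is *$(\kappa,\nu)$-regular* if, after deterministic rescaling, it has the law of a finite sum $S+\sum_i\xi_i$. Here $S$ is deterministic, the $\xi_i$ are independent and centered, and $\mathcal C=\operatorname{Cov}(\operatorname{vec}G)$ satisfies:

1. **Covariance.** $H\preceq\mathcal C\preceq\kappa H$.
2. **Mean.** $SS^\top\preceq\kappa L$ and $S^\top S\preceq\kappa R$.
3. **Fourth moments.** $\sum_i\mathbb E(v^\top\operatorname{vec}\xi_i)^4\le(\kappa/\nu)(v^\top\mathcal Cv)^2$ for all $v$.

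For example, let $H$ be the population GN matrix of cross-entropy, and let $G$ average $\nu$ independent per-example gradients. Condition 3 holds if their one-dimensional marginals have kurtosis at most $\kappa$. If labels follow the model, as in Proposition 3 of Anonymous (2026), then $S=0$ and $\mathcal C\propto H$ by the Fisher identity.

Exact calibration is unnecessary. Condition 1 holds whenever the true class probabilities are within a factor $\sqrt\kappa$ of the model's: compare conditional variances for the lower bound and second moments for the upper bound. Momentum formed from independent minibatches at fixed parameters inherits Conditions 1 and 3, and is covered when its mean satisfies Condition 2. A Gaussian with $\operatorname{vec}G\sim N(0,H)$ is $(1,\nu)$-regular for every $\nu$.

A regular $G$ almost surely has its columns in $\operatorname{Range}L$ and its rows in $\operatorname{Range}R$, so adapted SVDs exist. Our lower bounds hold for any measurable choice of one.

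## 4 THEORETICAL RESULTS

### 4.1 CONCENTRATION WITHOUT KRONECKER STRUCTURE

For $M\ne0$, define the relative directional curvature

$$\alpha(M)=\frac{\operatorname{vec}(M)^\top H\operatorname{vec}(M)}{\|M\|_F^2\,\|H\|_F}.$$

**Theorem 1 (Arbitrary curvature and labels).** Every SVD of every $M\neq0$ satisfies $\rho_M\ge\alpha(M)/\tau$. If $\operatorname{vec}M\in\operatorname{Range}H$, then adapted SVDs exist, and each satisfies

$$\frac{\rho_M}{\rho_{\rm rand}}\ge\sqrt{\frac{d+2}{r+2}}\ \max\left\{\sqrt{\frac r{ab}},\ \frac{\alpha(M)}\tau\right\}.$$

Cross-entropy gradients lie in $\operatorname{Range}H$, because each logit residual lies in the range of the logit Hessian. For Kronecker $H$ we have $ab=\operatorname{rank}H$, so the first term already implies (1). The second term remains informative at full rank.

**Theorem 2 (Arbitrary curvature and batch size).** If $G$ is $(\kappa,1)$-regular, then

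$$\mathbb E\rho_G\ge\max\left\{\frac1{22\kappa^2\tau\sqrt r},\ \sqrt{\frac r{ab}}\right\}.$$

**Observation 1:** For fixed $\kappa$, the gain over a random basis has order at least $\sqrt d/r$ without weight sharing, and at least $\sqrt{\max(m,n)}/r$ for any architecture.

### 4.2 STRONGER CONCENTRATION FOR KRONECKER CURVATURE

Let $H=A\otimes B$, $r_A=r(A)$ and $r_B=r(B)$, so that $r=r_Ar_B$. Transposing if necessary, assume $r_A\le r_B$. Define

$$\Phi=\frac{\min\{a,\ \max(r_A,\sqrt{r_B})\}}{r_B}+\frac{r_B}{b},\qquad \ell=\min\{a,\sqrt{r_B}\}.$$

**Theorem 3 (Effective-rank law).** If $G$ is $(\kappa,\nu)$-regular with $\nu\ge\min(a,b)$, then

$$\mathbb E\rho_G\ge c_\kappa\sqrt\Phi,\qquad \frac{\mathbb E\rho_G}{\rho_{\rm rand}}\ge c_\kappa\sqrt{\frac{d\,\Phi}{3r}},$$

where $c_\kappa>0$ depends only on $\kappa$. Moreover, for each $\delta\in(0,1)$ there are $c,\ell_0>0$, depending only on $\kappa$ and $\delta$, such that $\ell\ge\ell_0$ implies $\Pr(\rho_G\ge c\sqrt\Phi)\ge1-\delta$.

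We always have $\Phi/r\ge1/\operatorname{rank}H$ and $\Phi/r\ge1/r_B^2$. As an example, take $m=n$ and let both factors have eigenvalues $i^{-\gamma}$. The gain then has order $d^{\gamma-1/2}$ for $1/2<\gamma<1$ and order $\sqrt d$ for $\gamma>1$. In both cases (1) gives no gain.

**Observation 2:** If $r_A\asymp r_B$, the SVD of one regular minibatch gradient with $\nu\ge\min(m,n)$ is within a constant factor of the best orthogonal basis, whatever the dimensions and condition numbers.

### 4.3 THE BOUNDS ARE ATTAINED

**Theorem 4 (Matching examples).**

1. Let $1\le x\le n$ and $x\le y\le m$. There are $A,B\succ0$ with $r_A\asymp x$ and $r_B\asymp y$ such that $\operatorname{vec}G\sim N(0,A\otimes B)$ satisfies
$$\mathbb E\rho_G^2\lesssim\frac{\min\{n,\max(x,\sqrt y)\}}y+\frac ym .$$
If $n<m$, the undetermined columns of $U$ are chosen uniformly at random.
2. Let $m=n$ and $1\le x\le d$. There are $H\succ0$ with $T=1$ and $r\asymp x$, and a $(1,1)$-regular $G$, such that $\mathbb E\rho_G^2\lesssim1/r+r/d$.
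3. Without the restriction $T=1$, the bound in part 2 can be replaced by $1/(mr)+r/d$.

For square blocks with $H\succ0$ and fixed $\kappa$, Theorems 2–4 and (2) give the following exact orders.

| Setting | Worst $\mathbb E\rho^2$ at given effective ranks | Worst $\mathbb E\rho$ overall | Attained at |
|---|---|---|---|
| Random basis | $r/d$ | $d^{-1/2}$ | $r\asymp1$ |
| SVD, any $H$, $\nu=1$ | $1/(mr)+r/d$ | $d^{-3/8}$ | $r\asymp\sqrt m$ |
| SVD, $T=1$, $\nu=1$ | $1/r+r/d$ | $d^{-1/4}$ | $r\asymp m$ |
| SVD, Kronecker, $\nu\ge m$ | $\Phi$ | $d^{-1/12}$ | $r_A\asymp1,\ r_B\asymp m^{2/3}$ |

**Observation 3:** With very unequal effective ranks, a single SVD can lose a polynomial factor against the eigenbasis, even for Gaussian noise with covariance exactly $H$.

### 4.4 EXTENSION: ACCUMULATED GRAM MATRICES

Averaging Gram matrices, as SOAP does, removes this loss.

**Corollary 1.** In the setting of Theorem 3, take $k\ge r_B/r_A$ independent copies $G_t$ of $G$. Let $U$ and $V$ be eigenbases of $\sum_tG_tG_t^\top$ and $\sum_tG_t^\top G_t$. If $\ell\ge\ell_0(\kappa,\delta)$, then with probability at least $1-\delta$ the diagonal ratio of $H$ in the basis $V\otimes U$ is at least $c(\kappa,\delta)>0$.

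## 5 CONCLUSION

For regular stochastic gradients, the SVD basis concentrates full-rank curvature on the diagonal, and we have determined the worst-case amount for three curvature classes. We have not determined the optimal dependence on $\kappa$ or on intermediate values of $T$. The results concern fixed parameters and do not assert a convergence rate. When the mean gradient dominates the noise, Theorem 1 still applies, but the constants in Theorems 2 and 3 deteriorate.

## A PROOFS OF THE DETERMINISTIC RESULTS

### A.1 Proof of Proposition 1

By the Schur–Horn theorem, there are orthogonal $U,V$ for which $U^\top BU$ and $V^\top AV$ have constant diagonals. Put $x_0=\varepsilon\operatorname{vec}(U\operatorname{diag}(1,\dots,m)V^\top)$. For small $\varepsilon>0$, we can write $H=x_0x_0^\top+2\sum_{l=1}^dx_lx_l^\top$.

Use logits $(w^\top x,0)$ at $w=0$, with $N=2d+1$ examples. The input $2\sqrt N x_0$ appears once. Each input $2\sqrt Nx_l$, $l\ge1$, appears twice with opposite labels. The GN matrix of the average loss is $H$. The paired gradients cancel, leaving a nonzero multiple of $x_0$. Its singular values are distinct, so its SVD basis is $V\otimes U$ up to signs and order. In this basis the diagonal of $H$ is constant. ∎

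### A.2 Proof of Theorem 1

Put $Y^l=U^\top X_lV$. The diagonal entries of $H$ in the SVD basis are $h_{ij}=\sum_l(Y^l_{ij})^2$, and $\|h\|_F=\rho_M\|H\|_F$. Let $k=\min(m,n)$, and let $\sigma_1,\dots,\sigma_k$ be the singular values of $M$.

**Step 1: Directional curvature.** The $k\times k$ matrix $(\sqrt{\sigma_i\sigma_j}\,Y^l_{ij})$ has rank at most $T$ and trace $\langle M,X_l\rangle$. Its squared trace is therefore at most $T$ times its squared Frobenius norm. Summing over $l$ gives

$$\operatorname{vec}(M)^\top H\operatorname{vec}(M)\le T\sum_{i,j\le k}\sigma_i\sigma_jh_{ij}\le T\|M\|_F^2\|h\|_F.$$

Also $\langle M,X_l\rangle^2\le\|M\|_F^2\sum_i(Y^l_{ii})^2$, so the left side is at most $\sqrt k\,\|M\|_F^2\|h\|_F$. Hence $\rho_M\ge\alpha(M)/\tau$.

**Step 2: Support counting.** If $\operatorname{vec}M\in\operatorname{Range}H$, then $M$ is a linear combination of the $X_l$. Its singular vectors with nonzero singular values lie in $\operatorname{Range}L$ and $\operatorname{Range}R$. Completing them first within these ranges gives an adapted SVD.

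In any adapted SVD, at most $ab$ of the $h_{ij}$ are nonzero, and they sum to $\operatorname{tr}H$. Thus

$$\rho_M^2\ge r/(ab). \tag{3}$$

Combining both steps with (2) proves the theorem. ∎

## B PROOFS OF THE STOCHASTIC LOWER BOUNDS

### B.1 Moment estimates

Write $G=S+\Xi$ with $\Xi=\sum_i\xi_i$, and let $G'=S+\Xi'$ be an independent copy. For PSD $P\in\mathbb R^{d\times d}$, let $q_P(X)=\operatorname{vec}(X)^\top P\operatorname{vec}(X)$.

**Lemma 1.** Let $G$ be $(\kappa,\nu)$-regular.

(i) For PSD $P,P'$,
$$\sum_i\mathbb E[q_P(\xi_i)q_{P'}(\xi_i)]\le\frac\kappa\nu\operatorname{tr}(P\mathcal C)\operatorname{tr}(P'\mathcal C).$$

(ii) Put $\mu=\mathbb Eq_P(G)$ and $\lambda=\|P^{1/2}\mathcal CP^{1/2}\|_2\le\mu$. Then
$$\operatorname{Var}q_P(G)\le8\lambda\mu+2\kappa\mu^2/\nu.$$

(iii) For any bilinear map $\Psi$ into a Euclidean space,
$$\mathbb E\|\Psi(G,G)\|^2\le8\,\mathbb E\|\Psi(G,G')\|^2+4\|\mathbb E\Psi(\Xi,\Xi)\|^2+4\sum_i\mathbb E\|\Psi(\xi_i,\xi_i)\|^2.$$

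*Proof.* For rank-one $P,P'$, part (i) follows from Cauchy–Schwarz and Condition 3. Both sides are bilinear in $(P,P')$, which gives the general case.

The centered terms $\Psi(\xi_i,\xi_i)-\mathbb E\Psi(\xi_i,\xi_i)$ and the terms $\Psi(\xi_i,\xi_j)+\Psi(\xi_j,\xi_i)$, $i<j$, are mutually orthogonal in $L^2$. Hence

$$\mathbb E\|\Psi(\Xi,\Xi)-\mathbb E\Psi(\Xi,\Xi)\|^2\le2\,\mathbb E\|\Psi(\Xi,\Xi')\|^2+\sum_i\mathbb E\|\Psi(\xi_i,\xi_i)\|^2. \tag{4}$$

For (ii), put $s=\operatorname{vec}S$ and split $q_P(G)$ into its constant, linear and quadratic parts in $\Xi$. By (4) and (i),

$$\operatorname{Var}q_P(G)\le8s^\top P\mathcal CPs+4\operatorname{tr}(P\mathcal CP\mathcal C)+\frac{2\kappa}\nu(\operatorname{tr}P\mathcal C)^2.$$

The claim follows since $\mu=s^\top Ps+\operatorname{tr}P\mathcal C$.

For (iii), expand $\Psi(S+\Xi,S+\Xi)$ into four terms. Bound its squared norm by four times the sum of their squared norms, and apply (4). Then use the identity

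$$\mathbb E\|\Psi(G,G')\|^2=\|\Psi(S,S)\|^2+\mathbb E\|\Psi(S,\Xi)\|^2+\mathbb E\|\Psi(\Xi,S)\|^2+\mathbb E\|\Psi(\Xi,\Xi')\|^2.\qquad∎$$

### B.2 Proof of Theorem 2

Let $X=q_H(G)$ and $Y=\|G\|_F^2$, with $X/Y=0$ when $G=0$. Conditions 1 and 2 give $\mathbb EX\ge\|H\|_F^2$ and $\mathbb EY\le2\kappa\operatorname{tr}H$. By Lemma 1(ii), each variable has second moment at most $11\kappa$ times its squared mean. Two applications of Cauchy–Schwarz give

$$\mathbb E\frac XY\ge\frac{(\mathbb EX)^2}{\mathbb E[XY]}\ge\frac{\mathbb EX}{11\kappa\,\mathbb EY}\ge\frac{\|H\|_F}{22\kappa^2\sqrt r}.$$

Theorem 1 yields the first bound. The second is (3), which uses only adaptedness. ∎

### B.3 Proof of Theorem 3

Implicit constants in this proof and the next depend only on $\kappa$ and $\delta$. Normalize $\operatorname{tr}A=\operatorname{tr}B=1$. Then $\|A\|_2^2\le\|A\|_F^2=1/r_A$, and likewise for $B$. For PSD $K\in\mathbb R^{n\times n}$, Conditions 1 and 2 imply

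$$\mathbb EG^\top G\preceq2\kappa A,\qquad\mathbb EGG^\top\preceq2\kappa B,\qquad\mathbb E\,\Xi K\Xi^\top\preceq\kappa\operatorname{tr}(AK)B. \tag{5}$$

Since $r_A\le a$ and $r_A\le r_B\le b$, we have

$$\Phi=\frac{\max(r_A,\ell)}{r_B}+\frac{r_B}b,\qquad\nu\ge\max(r_A,\ell).$$

The ratio factors as $\rho_G=\rho_V\rho_U$, where $\rho_V=\rho(V^\top AV)$ and $\rho_U=\rho(U^\top BU)$. If $F\ne0$ is diagonal in the basis $U$, Cauchy–Schwarz gives

$$\rho_U\ge\sqrt{r_B}\,\frac{\operatorname{tr}(BF)}{\|F\|_F}. \tag{6}$$

The analogous inequality holds for $V$ and $A$. In Steps 1–4, assume $\ell\ge\ell_0$ for a sufficiently large $\ell_0$.

**Step 1: Three quadratic forms concentrate.** Put $j=\ell/2<a$. Choose $t>0$ with $\operatorname{tr}(A(A+tI)^{-1})=j$, and set $K=(A+tI)^{-1}$. Condition 1 gives these bounds on the parameters in Lemma 1(ii).

| Form | $P$ | Lower bound on $\mu$ | Upper bound on $\lambda/\mu$ |
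|---|---|---|---|
| $X_A=\operatorname{tr}(AG^\top G)$ | $A\otimes I$ | $1/r_A$ | $\kappa/\sqrt{r_B}$ |
| $X_B=\operatorname{tr}(BGG^\top)$ | $I\otimes B$ | $1/r_B$ | $\kappa/\sqrt{r_A}$ |
| $X_K=\operatorname{tr}(BGKG^\top)$ | $K\otimes B$ | $j/r_B$ | $\kappa/j$ |

By Chebyshev's inequality, each of $X_A$ and $X_K$ is at least half its mean with probability at least $1-\delta/6$. The same holds for $X_B$ if $r_A\ge\ell$, which is the only case in which we use it.

**Step 2: Test with the Gram matrices.** Apply Lemma 1(iii) to $\Psi(X,X')=XX'^\top$. We have $\mathbb E\|GG'^\top\|_F^2=\|\mathbb EG^\top G\|_F^2$, so (5) and Lemma 1(i) give

$$\mathbb E\|GG^\top\|_F^2=\mathbb E\|G^\top G\|_F^2\lesssim\frac1{r_A}+\frac1{r_B}+\frac1\nu\lesssim\frac1{r_A}. \tag{7}$$

By Markov's inequality, $\|GG^\top\|_F^2\lesssim1/r_A$ with probability at least $1-\delta/6$. On this event and those of Step 1, testing with $G^\top G$ and $GG^\top$ in (6) yields

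$$\rho_V\gtrsim1,\qquad\text{and}\qquad\rho_U^2\gtrsim r_A/r_B\ \text{ if }r_A\ge\ell. \tag{8}$$

**Step 3: Test with a ridge projector.** Set $D=G^\top G+tI$ and $F=GD^{-1}G^\top$. This matrix is diagonal in $U$, and $0\preceq F\preceq I$. The function $f(z)=z/(z+t)$ is increasing and concave, hence so is $Z\mapsto\operatorname{tr}f(Z)$ on PSD matrices. Therefore

$$\mathbb E\|F\|_F^2\le\mathbb E\operatorname{tr}f(G^\top G)\le\operatorname{tr}f(2\kappa A)\le2\kappa j. \tag{9}$$

Cauchy–Schwarz for the matrices $D^{-1/2}G^\top B^{1/2}$ and $D^{1/2}KG^\top B^{1/2}$ gives

$$X_K^2\le\operatorname{tr}(BF)\,Y,\qquad Y:=\operatorname{tr}(BGKDKG^\top). \tag{10}$$

Since $tK^2\preceq K$, we have $Y\le\|B^{1/2}GKG^\top\|_F^2+X_K$.

Let $\mu=\mathbb EX_K$ and $\Psi(X,X')=B^{1/2}XKX'^\top$. We bound the three terms of Lemma 1(iii). First, (5) and $KAK\preceq K$ give

$$\mathbb E\|\Psi(G,G')\|_F^2\le2\kappa\,\mathbb E\operatorname{tr}(BGKAKG^\top)\le2\kappa\mu.$$

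Second, $W=\mathbb E\,\Xi K\Xi^\top$ satisfies $\|W\|_2\le\kappa j/\sqrt{r_B}\le\kappa$ and $\operatorname{tr}(BW)\le\mu$. Hence

$$\|\mathbb E\Psi(\Xi,\Xi)\|_F^2=\operatorname{tr}(BW^2)\le\kappa\mu.$$

Third, Lemma 1(i) and $j\le\nu$ give

$$\sum_i\mathbb E\|\Psi(\xi_i,\xi_i)\|_F^2\le\sum_i\mathbb E[q_{K\otimes B}(\xi_i)\,q_{K\otimes I}(\xi_i)]\le\frac\kappa\nu\cdot\mu\cdot\kappa j\le\kappa^2\mu.$$

Thus $\mathbb EY\lesssim\mu$. By Markov's inequality and (9), both $Y\lesssim\mu$ and $\|F\|_F^2\lesssim j$ hold outside an event of probability $\delta/3$. If also $X_K\ge\mu/2$, then (10) gives $\operatorname{tr}(BF)\gtrsim\mu\ge j/r_B$. By (6),

$$\rho_U^2\gtrsim\ell/r_B. \tag{11}$$

**Step 4: Combine the tests.** Support counting gives $\rho_U^2\ge r_B/b$. Together with (8) and (11), this proves $\rho_G^2\gtrsim\Phi$ with probability at least $1-\delta$. Taking $\delta=1/2$ gives the expectation bound when $\ell\ge\ell_0$.

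**Step 5: The case $\ell<\ell_0$.** Either $a<\ell_0$ or $r_B<\ell_0^2$. In both cases $r_A\lesssim1$, so $\max(r_A,\ell)/r_B\lesssim1/r$. In the first case $r_B/b\lesssim r/(ab)$, and in the second $r_B/b\le1\lesssim1/r$. Thus $\Phi\lesssim1/r+r/(ab)$, and Theorem 2 with $\tau=1$ gives the expectation bound.

The comparison with $\rho_{\rm rand}$ follows from (2). ∎

### B.4 Proof of Corollary 1

Let $\widehat L=k^{-1}\sum_tG_tG_t^\top$. By independence, (5) and (7),

$$\mathbb E\|\widehat L\|_F^2\lesssim\frac1{r_B}+\frac1{kr_A}\lesssim\frac1{r_B}.$$

The variable $\operatorname{tr}(B\widehat L)$ has mean at least $1/r_B$. Its variance divided by its squared mean is $\lesssim1/(k\sqrt{r_A})+1/\nu\lesssim1/\ell$. Markov's and Chebyshev's inequalities and (6) give $\rho_U\gtrsim1$ with probability at least $1-\delta/2$.

Averaging increases neither the variance of $X_A$ nor the second moment in (7). The argument for $\rho_V\gtrsim1$ is therefore unchanged. ∎

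## C PROOF OF THEOREM 4

We use two standard facts.

**Gaussian singular values** (Davidson & Szarek, 2001, Theorem II.13). For a standard Gaussian $p\times k$ matrix, each of the events $\sigma_{\max}>\sqrt p+\sqrt k+t$ and $\sigma_{\min}<\sqrt p-\sqrt k-t$ has probability at most $e^{-t^2/2}$.

**Poincaré inequality** (Bakry & Émery, 1985; Anderson et al., 2010, Section 4.4 and Appendix F). With the Frobenius metric, $SO(k)$ has Ricci curvature $(k-2)/4$. Consequently, if $k\ge3$ and $\operatorname{Hess}\varphi\le(k-2)/8$, the probability measure with density proportional to $e^\varphi$ satisfies $\operatorname{Var}f\le\frac8{k-2}\mathbb E|\nabla f|^2$.

### C.1 Kronecker curvature

Fix a sufficiently small absolute constant $\eta>0$, and put $q=\max(x,\sqrt y)$. If $q\ge\eta y$, then $x/y\ge\eta^2$, and any factors with the required effective ranks work. Otherwise $1/\eta<q<\eta m$. Define

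$$s=\lceil q^2/y\rceil\le2\eta q,\qquad\beta=\eta/q,\qquad B=I/m+\beta P,$$

where $P$ is an orthogonal projector of rank $s$. Then

$$\operatorname{tr}B\asymp1,\qquad\|B\|_F^2\asymp1/y,\qquad\|B\|_2\le2\eta/q,\qquad\beta s\le2\eta q/y.$$

In particular $r_B\asymp y$. For any $A$, the left singular vectors $u_j$ satisfy

$$\rho_G^2\le\rho(U^\top BU)^2\lesssim\frac ym+y\beta^2\sum_{j=1}^m(u_j^\top Pu_j)^2. \tag{12}$$

We construct $A$ so that the last sum is small.

**Step 1: Gram–Schmidt vectors.** Let $z_1,z_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^m$. Let $e_1,\dots,e_m$ be the Gram–Schmidt orthonormalization of $B^{1/2}z_1,\dots,B^{1/2}z_m$. Write $\Pi_j$ for the projector onto the first $j$ of them, and put $w_j=e_j^\top Pe_j$. We claim

$$\|w_j\|_{L^4}\lesssim\frac{s}{\max(q,j)}. \tag{13}$$

Suppose $\zeta\sim N(0,\Omega)$, where $\Omega$ has at least $p\ge17$ eigenvalues that are at least $\lambda$. Hölder's and Minkowski's inequalities give

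$$\left\|\frac{\zeta^\top P\zeta}{\|\zeta\|^2}\right\|_{L^4}\le\|\zeta^\top P\zeta\|_{L^8}\,\big\|(\lambda\chi_p^2)^{-1}\big\|_{L^8}\lesssim\frac{\operatorname{tr}(P\Omega)}{\lambda p}. \tag{14}$$

For $j\le q$, condition on $z_1,\dots,z_{j-1}$. Then $e_j$ is the direction of a Gaussian vector with covariance $\Omega=(I-\Pi_{j-1})B(I-\Pi_{j-1})$. This matrix has at least $m/2$ eigenvalues that are at least $1/m$, and $\operatorname{tr}(P\Omega)\le s\|B\|_2$. So (14) gives (13).

For $j>q$, condition instead on $E_j=\operatorname{span}(z_1,\dots,z_j)$. By rotation invariance, $E_{j-1}$ has the law of $E_j\cap z^\perp$ for a fresh standard Gaussian $z$. A vector $v\in B^{1/2}E_j$ then lies in $B^{1/2}E_{j-1}$ exactly when $z^\top B^{-1/2}v=0$. Hence $e_j$ is distributed, up to sign, as the direction of $\Pi_jB^{-1/2}z$.

The covariance $\Omega=\Pi_jB^{-1}\Pi_j$ is at most $mI$, so $\operatorname{tr}(P\Omega)\le sm$. It equals $mI$ on $\operatorname{Range}\Pi_j\cap\ker P$, which has dimension at least $j-s\ge j/2$. Again (14) gives (13).

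**Step 2: A leading block.** Put $k=\lfloor x\rfloor\le q$, $Z=[z_1,\dots,z_k]$ and $Y=B^{1/2}Z$. Let $J$ be an independent standard Gaussian $k\times k$ matrix. We claim that the left singular vectors $\bar u_1,\dots,\bar u_k$ of $YJ$ satisfy

$$\mathbb E\sum_{j\le k}(\bar u_j^\top P\bar u_j)^2\lesssim ks^2/q^2. \tag{15}$$

The sum is at most $\omega^2$, where $\omega=\operatorname{tr}(P\Pi_k)$. By (13), $\|\omega\|_{L^4}\lesssim ks/q$. This settles $k\le3$, so assume $k\ge4$.

Write

$$\Gamma=Y^\top Y=Z^\top Z/m+\beta Z^\top PZ,\qquad\Gamma^{1/2}JJ^\top\Gamma^{1/2}=\Theta\Lambda\Theta^\top.$$

Here $\Lambda$ is diagonal and decreasing, and the column signs of $\Theta$ are uniform subject to $\det\Theta=1$. Then $\bar u_j=O\theta_j$, where $O=Y\Gamma^{-1/2}$ and $\theta_j$ is column $j$ of $\Theta$. By the Wishart density formula, the law of $\Theta$ given $(Y,\Lambda)$ has density proportional to $e^\varphi$ on $SO(k)$, with

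$$\varphi(\Theta)=\tfrac12\operatorname{tr}(\Delta\Theta\Lambda\Theta^\top),\qquad\Delta=I-\Gamma^{-1}.$$

Along a geodesic $\Theta e^{tX}$ with $X$ skew, the second derivative of $\varphi$ at zero is

$$\tfrac12\operatorname{tr}\big(\Theta^\top\Delta\Theta\,(X^2\Lambda-2X\Lambda X+\Lambda X^2)\big)\le2\|\Delta\|_2\|\Lambda\|_2\|X\|_F^2.$$

Apply the singular value bounds to $Z$, $PZ$ and $J$ with $t=\sqrt k$. With probability at least $1-4e^{-k/2}$, we have $\|\Gamma-I\|_2\le17\sqrt\eta$ and $\|\Lambda\|_2\le9k\|\Gamma\|_2$. For small $\eta$, the event

$$\mathcal E=\{\|\Delta\|_2\|\Lambda\|_2\le(k-2)/16\}$$

therefore has at least this probability. It is determined by $(Y,\Lambda)$.

Condition on $(Y,\Lambda)$ in $\mathcal E$. For a unit vector $v$, the function $f=v^\top\theta_j$ is 1-Lipschitz and has mean zero by sign symmetry. The Poincaré inequality, applied to $f$ and then to $f^2$, gives $\mathbb Ef^4\lesssim k^{-2}$. The PSD matrix $O^\top PO$ has trace $\omega$. Diagonalizing it and using Minkowski's inequality bounds the conditional mean of $(\bar u_j^\top P\bar u_j)^2$ by a constant times $\omega^2/k^2$.

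On $\mathcal E^c$ we use the bound $\omega^2$. The left side of (15) is thus

$$\lesssim\mathbb E\omega^2/k+\|\omega\|_{L^4}^2e^{-k/4}\lesssim ks^2/q^2.$$

**Step 3: A rapidly decaying tail.** For $0<\varepsilon<1/2$, let

$$G_\varepsilon=[\,YJ,\ \varepsilon B^{1/2}z_{k+1},\ \dots,\ \varepsilon^{n-k}B^{1/2}z_n\,].$$

Given $J$, this matrix is Gaussian with covariance $A_\varepsilon\otimes B$, where

$$A_\varepsilon=J^\top J\oplus\operatorname{diag}(\varepsilon^2,\dots,\varepsilon^{2(n-k)}).$$

Fix $k\le j\le\min(m,n)$. Almost surely, the $j$th singular value of $G_\varepsilon$ is at least $c\,\varepsilon^{j-k}$ for some $c>0$ independent of $\varepsilon$, while $\|(I-\Pi_j)G_\varepsilon\|_2=O(\varepsilon^{j-k+1})$. So the leading $j$-dimensional left singular subspace converges to $\operatorname{Range}\Pi_j$ as $\varepsilon\to0$. Also, $YJ$ almost surely has distinct singular values. Up to signs, it follows that $u_j\to\bar u_j$ for $j\le k$ and $u_j\to e_j$ for $k<j\le\min(m,n)$.

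If $n<m$, each remaining $u_j$ is uniform on the unit sphere of $\ker\Pi_n$. Their total expected contribution to the sum in (12) is at most

$$\frac3{m-n}\,\mathbb E\Big(\sum_{j>n}w_j\Big)^2\lesssim\frac{s^2}m.$$

Here we use $\sum_jw_j=s$ if $n\le m/2$, and (13) otherwise. Bounded convergence, (13) and (15) now give

$$\limsup_{\varepsilon\to0}\ \mathbb E\sum_{j=1}^m(u_j^\top Pu_j)^2\lesssim s^2\left(\frac{\min(n,q)}{q^2}+\frac1m\right).$$

Fix a sufficiently small $\varepsilon$. By (12) and $\beta s\lesssim q/y\le1$,

$$\mathbb E\rho_{G_\varepsilon}^2\lesssim\frac{\min(n,q)}y+\frac ym. \tag{16}$$

**Step 4: Fix the factor $A$.** We have $\operatorname{tr}(J^\top J)\sim\chi^2_{k^2}$, $\mathbb E\|J^\top J\|_F^2\le3k^3$ and $r(J^\top J)\le k$. The tail of $A_\varepsilon$ has trace at most one. Hence $r(A_\varepsilon)\asymp k$ with probability at least $1/2$. By Markov's inequality, some invertible $J$ in this event satisfies (16) conditionally on $J$, with a larger absolute constant. Taking $A=A_\varepsilon$ for this $J$ proves part 1. ∎

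### C.2 Curvature without weight sharing

Parts 2 and 3 both use

$$G=\sqrt{p/m}\,D+Z/m,\qquad H=\operatorname{Cov}(\operatorname{vec}G),\qquad0<p\le1.$$

Here $Z$ is a standard Gaussian $m\times m$ matrix, and $D$ is an independent random diagonal sign matrix specified below. Take as summands $\xi_i$ the independent sign terms of $\sqrt{p/m}\,D$ and three independent, identically distributed Gaussian pieces of $Z/m$. In any direction, each sign term contributes its squared variance to Condition 3, and so does the Gaussian part as a whole. Thus $G$ is $(1,1)$-regular. Also $\operatorname{tr}H=1+p$.

For part 2, let $D$ have independent uniform signs. Then $H$ is diagonal, so $T=1$, and $\|H\|_F^2\asymp p^2/m+1/m^2$. In the SVD basis,

$$h_{ij}=\frac pm\sum_lU_{li}^2V_{lj}^2+\frac1{m^2}.$$

Both $GD$ and $DG$ have the law of $\sqrt{p/m}\,I+Z/m$, which is invariant under orthogonal conjugation. Each $u_i$ and each $v_j$ is therefore marginally uniform on the sphere, up to sign. For a uniform unit vector $u$, Cauchy–Schwarz gives

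$$\mathbb E\Big(\sum_lU_{li}^2V_{lj}^2\Big)^2\le\mathbb E\|u\|_4^8\le105/m^2.$$

Hence $\mathbb E\|h\|_F^2\lesssim1/m^2$ and $\mathbb E\rho_G^2\lesssim r/d$. For $x\ge m$, the choice $p=\sqrt{m/x}$ gives $r\asymp x$ and proves the claim.

For $x<m$, use this construction in dimension $m'=\lceil x\rceil$ with $p=1$. It has $r\asymp x$ and $\mathbb E\rho_G^2\lesssim1/x$. Pad it with zeros, and add $\varepsilon$ times an independent standard Gaussian matrix. This makes $H$ nonsingular while preserving regularity and $T=1$. As $\varepsilon\to0$, the first $m'$ singular vectors on each side converge to those of the small block, and the others become orthogonal to it. Thus $r$ and $\mathbb E\rho_G^2$ converge to their values for the small block. ∎

### C.3 Unrestricted curvature

Let $D=\pm I$ with one uniform sign, and take $p=x^{-1/2}$. Then $\|H\|_F^2\asymp p^2+1/m^2\asymp1/x$, so $r\asymp x$. With $W=U^\top V$,

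$$h_{ij}=\frac pmW_{ij}^2+\frac1{m^2}.$$

Randomize the common sign of each pair $(u_i,v_i)$, and condition on $D$ and the singular values $\sigma_i$. The Gaussian density of $G$ shows that $W$ has density proportional to $\exp(\sum_i\gamma_iW_{ii})$ on $O(m)$, where $\gamma_i=\pm m^{3/2}\sqrt p\,\sigma_i$.

Fix $i$. For $l\ne i$, let $\partial_l$ generate the rotation of rows $i$ and $l$, so that $\partial_lW_{ij}=W_{lj}$ and $\partial_lW_{lj}=-W_{ij}$. Invariance of Haar measure gives

$$\mathbb E[\partial_lf+c_lf]=0,\qquad c_l=\gamma_iW_{li}-\gamma_lW_{il}.$$

With $c_i=0$, we have $\|c\|_2\le2\|\gamma\|_\infty$. Take $f=\sum_jW_{ij}^3W_{lj}$ and sum over $l\ne i$. Writing $\psi$ for the conditional mean of $\sum_jW_{ij}^4$, we obtain

$$(m+2)\psi=3+\mathbb E\sum_jW_{ij}^3(W^\top c)_j\le3+2\|\gamma\|_\infty\psi^{3/4}.$$

The inequality uses Cauchy–Schwarz, the bound $(\sum_jW_{ij}^6)^{1/2}\le(\sum_jW_{ij}^4)^{3/4}$, and Jensen's inequality. Therefore $\psi\le6/m+(4\|\gamma\|_\infty/m)^4$.

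Now $\|\gamma\|_\infty/m\le p+\sqrt{p/m}\,\|Z\|_2$, whose fourth moment is $\lesssim p^2$. Removing the conditioning and summing over $i$ gives $\mathbb E\sum_{i,j}W_{ij}^4\lesssim1+mp^2$. Finally,

$$\mathbb E\rho_G^2\lesssim x\left(\frac{p^2}{m^2}(1+mp^2)+\frac1{m^2}\right)\lesssim\frac1{mx}+\frac xd.\qquad∎$$
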